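# A Sharp Polylogarithmic Limit on Transfer from Sources with Bounded Feature Overlap and Gaussian-Smoothed Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Sources that observe only some of the target covariates can be far larger than the target sample. We ask how many regression coefficients they can improve. We study linear models with Gaussian errors in which the sources form two groups sharing a fixed number $r$ of covariates, and the unshared covariates of both groups carry signal. Let $n_0$ be the target sample size, $N$ the total sample size, and $p\le n_0$ the dimension. Fix any sub-Gaussian covariate distribution that contains an independent Gaussian component, and consider the minimax risk over models whose coefficients and source distributions are close to the given ones. We prove that the $k$-th largest entry-wise effective sample size is at most of order $n_0+N\exp(-ck^{1/(r+2)})$. Hence all but $O(\log^{r+2}(N/n_0))$ coefficients are limited to the target-only rate. A non-Gaussian example with two sources attains this count for every $r$ when $N$ is polynomial in $n_0$. The lower bound combines a gluing construction with Gromov's waist inequality.

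## 1 Introduction

Transfer learning uses related source samples to compensate for a small target sample. When studies record different variables, a source may contain many observations but only part of the target feature set. Its value then depends on which variables were recorded together.

Zheng, Huang and Zhao (2026) study this setting of heterogeneous feature spaces in linear regression. Their estimator imputes the missing covariates with projection matrices, and then reweights the source observations using the conditional density of the reduced-model error. In low dimensions they bound the squared error of the $j$-th coefficient by $O_p((1+g)/N_j)$. The effective sample size $N_j$ counts target observations and selected source observations, whether the $j$-th covariate is observed or imputed. The factor $g$ depends on the accuracy of the projection matrices, which are treated as tuning parameters.

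In this paper, we ask how large the entry-wise effective sample sizes can be for any method, including at the most favorable covariate distribution. Three difficulties arise.

First, a worst-case bound does not answer the question. With Gaussian covariates and errors, a source distribution is determined by its second moments. With other covariates, the conditional error density carries further information. We show below that this information can yield nearly the full source rate for every coefficient, even when the sources share no covariate.

Second, a lower bound at a given non-Gaussian distribution must keep entire high-dimensional source distributions almost unchanged. Adjusting a covariance matrix is not enough.

Third, the resulting constraints on the coefficients are nonlinear, so the hard alternatives need not form a subspace.

There are several related lower bounds. Wang et al. (2019) treat one coefficient under random missingness, using two models that agree unless a particular pair of covariates is observed together. The closest work is Risebrow and Berrett (2026), who obtain minimax rates under blockwise missingness in terms of the numbers of joint observations of pairs of blocks. Both take the worst case over the covariate distribution. Cheng, Cheng and Duchi (2023) give asymptotic local bounds in which only the coefficients are perturbed. In the other direction, identification through non-Gaussianity goes back to Reiersøl (1950), and Huang et al. (2020) use it to combine data sets with different variables. To our knowledge, no earlier result bounds how much such information can contribute as the dimension grows.

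### 1.1 Contributions

Our results concern sources that form two groups sharing $r$ covariates, with $r$ fixed. The dimension, the group sizes and the number of sources may grow.

First, we prove a lower bound at every sub-Gaussian covariate distribution with an independent Gaussian component, provided the unshared covariates of both groups carry signal. For any set $J$ of at most $n_0$ coefficients, the squared error is at least
$$
\frac{c\,|J|}{n_0+N\exp\{-c\,|J|^{1/(r+2)}\}}.
$$
This holds in the minimax sense over models whose coefficients and source distributions lie within $\sqrt{|J|/n_0}$ of the given ones (Theorem 1). The constant is free of the dimension, and there is no shift between target and sources. When $p\le n_0$, only $O(\log^{r+2}(N/n_0))$ coefficients can therefore improve on the target-only rate (Corollary 1).

Second, we show that the exponent $r+2$ is exact. For every $r$ we construct two sources and an estimator with total squared error at most $\exp\{Cp^{1/(r+2)}\}/N$, in dimensions up to order $\log^{r+2}n_0$ (Theorem 2). When $N$ is polynomial in $n_0$, this gives order $\log^{r+2}(N/n_0)$ coefficients with nearly the source rate (Corollary 2).

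Third, the proof uses a device that may be useful elsewhere. By Gromov's waist inequality, revealing $M$ continuous functions of a parameter exactly still leaves an exponentially large packing, once the dimension exceeds a constant multiple of $M$.

### 1.2 Organization and notation

Section 2 introduces the model, the local risk and the estimator. Section 3 states the results, and Section 4 discusses their scope. Proofs are in Appendix A.

Let $[p]=\{1,\ldots,p\}$. We write $\|\cdot\|$ for the Euclidean norm, $v_J$ for a subvector, $e_j$ for a coordinate vector, and $\mathrm i=\sqrt{-1}$. Kullback–Leibler divergence is denoted by $\mathrm{KL}$. Hellinger distance is defined by $H^2(F,F')=\int(\sqrt{dF}-\sqrt{dF'})^2$, so that $H^2\le\mathrm{KL}$. Throughout, $q=r+2$. Positive constants $c,C$ may change between occurrences. They depend only on $r$ and on the regularity constants $L,L_1$ introduced below.

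## 2 Transfer from sources with bounded overlap

### 2.1 The model and the local minimax risk

The target ($k=0$) and the sources ($k\in[K]$) follow
$$
y_i^{(k)}=(x_i^{(k)})^\top\beta+\epsilon_i^{(k)},\qquad x_i^{(k)}\sim P,\quad \epsilon_i^{(k)}\sim\mathcal N(0,1),\quad i\in[n_k],
$$
where all covariate vectors and errors are independent. Sample $k$ records the response and the covariates in $\Theta_k$, with $\Theta_0=[p]$. Let $Q_k(P,\beta)$ be the distribution of one such record, and let $N=\sum_{k=0}^Kn_k$. All samples share $(P,\beta)$, so our lower bounds also apply to larger models that allow covariate or coefficient shift.

**Condition 1.** There is a partition $[p]=A\cup B\cup O$ with $|O|=r$ such that each $\Theta_k$, $k\in[K]$, is contained in $A\cup O$ or in $B\cup O$.

For example, two consortia may measure different large panels and share a few demographic variables. Every covariate may be directly observed in some large source.

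Call $P$ *$L_1$-regular* if $\mathbb Ex=0$ and, for every unit vector $v$,
$$
\mathbb E\exp\{(v^\top x)^2/L_1^2\}\le2,\qquad \mathbb E(v^\top x)^2\ge L_1^{-2}.
$$
These are the sub-Gaussian and eigenvalue requirements of Zheng et al. (2026). Given a *center* $(P^*,\beta^*)$ and a radius $0<\eta\le1$, let $\mathcal M_\eta$ consist of all $(P,\beta)$ such that $P$ is $L_1$-regular and
$$
\|\beta-\beta^*\|\le\eta,\qquad \max_{k\in[K]}H\{Q_k(P,\beta),Q_k(P^*,\beta^*)\}\le\eta.
$$
The class localizes the coefficients and everything that the sources see. Subject to this, it leaves open the dependence between $x_A$ and $x_B$, which no source records and which a projection matrix must supply. For $J\subseteq[p]$, define
$$
\mathcal R(J)=\inf_{\hat\beta}\sup_{(P,\beta)\in\mathcal M_\eta}\mathbb E\|\hat\beta_J-\beta_J\|^2,\qquad N_j^*=1/\mathcal R(\{j\}).
$$
The estimator may use all the data and may know the center. We call $N_j^*$ the *optimal effective sample size* of coefficient $j$.

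### 2.2 An estimator that compares the two groups

Suppose in this subsection that $\Theta_1=A\cup O$ and $\Theta_2=B\cup O$. Given $\beta$, either source determines the distribution of
$$
T=(x_O,\ \beta_A^\top x_A,\ \beta_B^\top x_B)\in\mathbb R^{q}.
$$
Requiring the two answers to agree gives equations for $\beta$. For $a\in\mathbb R^p$ and $\theta=(\omega,s,t)\in\mathbb R^r\times\mathbb R\times\mathbb R$, put
$$
\begin{aligned}
G(a,\theta)={}&e^{-s^2/2}\,\mathbb E\exp\big[\mathrm i\{\omega^\top x_O+(s-t)a_A^\top x_A+t(y-a_O^\top x_O)\}\big]\\
&-e^{-t^2/2}\,\mathbb E\exp\big[\mathrm i\{\omega^\top x_O+(t-s)a_B^\top x_B+s(y-a_O^\top x_O)\}\big].
\end{aligned}
$$
The first expectation involves only source 1, and the second only source 2.

**Proposition 1.** For every $(P,\beta)$ with $P$ regular, every $\theta$ and every $b\in\mathbb R^p$,
$$
G(\beta,\theta)=0,\qquad b^\top\nabla_aG(\beta,\theta)=\mathrm i(s-t)e^{-(s^2+t^2)/2}\,\mathbb E\big[b^\top x\,e^{\mathrm i\theta^\top T}\big].
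$$

Let $\hat G$ replace the two expectations by source averages. For a frequency cutoff $\rho$, take a measurable minimizer
$$
\hat\beta\in\operatorname*{argmin}_{\|a-\beta^*\|\le\eta}\ \sup_{\theta\in[0,\rho]^q}|\hat G(a,\theta)|.\tag{1}
$$
This is a minimum-distance estimator based on empirical characteristic functions (cf. Feuerverger and McDunnough, 1981). It uses the center only to specify the search region.

## 3 Optimal effective sample sizes

Section 3.1 gives the condition on the center. Section 3.2 states the lower bound, and Section 3.3 shows that its exponent is attained.

### 3.1 Regularity condition

**Condition 2.** For some $L\ge1$:

(a) Under $P^*$, $x=\xi+\sigma Z$, where $\sigma\in[1/L,L]$ and $Z\sim\mathcal N(0,I_p)$ is independent of $\xi$. Moreover, $\mathbb E\xi=0$ and $\mathbb E\exp\{(v^\top\xi)^2/L^2\}\le2$ for every unit vector $v$.

(b) $\|\beta^*\|\le L$, $\|\beta_A^*\|\ge1/L$ and $\|\beta_B^*\|\ge1/L$.

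The vector $\xi$ may be discrete, multimodal and nonlinearly dependent. Part (a) holds, for instance, when sub-Gaussian covariates are recorded with Gaussian instrument noise. Part (b) says that each group of sources misses part of the signal.

### 3.2 A lower bound at every center

**Theorem 1.** Assume Conditions 1 and 2. There are constants $L_0,c>0$, depending only on $(L,r)$, such that the following holds whenever $L_1\ge L_0$. For all sample sizes and every nonempty $J\subseteq[p]$ with $|J|\le n_0\eta^2$,
$$
\mathcal R(J)\ \ge\ \frac{c\,|J|}{n_0+N\exp\{-c\,|J|^{1/(r+2)}\}}.
$$

The proof changes the coefficients in $A$ and rebuilds $x_B$ so that the first group of sources sees no change. The second group sees a change only through the distribution of $T$. This is a Gaussian mixture in $r+2$ dimensions, and $m^{r+2}$ numbers determine its perturbations up to a factor $e^{-cm}$. Once $|J|$ exceeds a constant multiple of $m^{r+2}$, exponentially many well-separated coefficient vectors share these numbers.

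From now on we fix $L_1\ge L_0$. Write $N_{(1)}^*\ge\cdots\ge N_{(p)}^*$ for the ordered effective sample sizes.

**Corollary 1.** Assume Conditions 1 and 2, let $p\le n_0$, and take $\eta=\sqrt{p/n_0}$. Then
$$
N_{(k)}^*\le C\big[n_0+N\exp\{-c\,k^{1/(r+2)}\}\big],\qquad k\in[p].
$$
In particular, $N_j^*\le 2Cn_0$ for all but $O(\log^{r+2}(N/n_0))$ indices $j$. If $p/n_0$ is below a small constant, then $N_j^*\asymp n_0$ for these non-exceptional indices, and $\mathcal R([p])\asymp p/n_0$ whenever $N\le n_0\exp\{cp^{1/(r+2)}\}$.

Corollary 1 does not contradict Zheng et al. (2026), because their factor $g$ includes the error of the projection matrices. It limits what tuning can achieve. Suppose that a bound of the form $(1+g)/N_j$ holds in mean square throughout $\mathcal M_\eta$, for some data-driven choice of projection matrices, weights and selected samples. Then $1+g$ must be at least of order $N_j/n_0$ for all but polylogarithmically many $j$. This applies even to covariates that are directly observed in a large source.

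**Remark 1.** The alternatives in the proof differ from $\beta^*$ only on $J$, and Theorem 1 places no restriction on $p$. Taking $J$ inside the support of $\beta^*$ gives the same bound for sparse high-dimensional regression with known support.

**Remark 2.** Suppose that $x_A$ and $x_B$ are conditionally independent given $T$ at the center. Then Theorem 1 remains true when the target distribution $Q_0$ is also required to be within Hellinger distance $\eta$ of the center; see Lemma A.3(b) and (d). This covers covariates for which $x_A$ and $x_B$ are independent given $x_O$. It also covers every center satisfying Condition 2 when $|B|=1$.

### 3.3 Sharpness

Fix an integer $m\ge1$. Let $U\in\mathbb R^q$ have independent coordinates, each distributed as $\{\mathrm{Bin}(2m,1/2)-m\}/\sqrt m$. We use $q$ core covariates and one further covariate for each $\alpha\in[m]^q$, so that $p=m^q+q$. Put
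$$
\xi_{[q]}=U,\qquad \xi_\alpha=\mathbb I(\sqrt mU=\alpha)-\mathbb I(\sqrt mU=-\alpha),\qquad x=\xi+Z,\qquad \beta^*=e_{q-1}+e_q.\tag{2}
$$
Let $O=[r]$, place covariate $q-1$ in $A$ and covariate $q$ in $B$, and divide the remaining covariates arbitrarily between $A$ and $B$. At most one $\xi_\alpha$ is nonzero. By Hoeffding's inequality, Condition 2 therefore holds with an absolute constant $L$.

**Theorem 2.** Take the center (2), with $\Theta_1=A\cup O$, $\Theta_2=B\cup O$ and $n_1=n_2\ge n_0$. If $\eta\le e^{-Cm}$, the estimator (1) with $\rho=2\pi\sqrt m$ satisfies
$$
\sup_{\mathcal M_\eta}\mathbb E\|\hat\beta-\beta\|^2\le\frac{e^{Cm}}{N}\le\frac{\exp\{Cp^{1/(r+2)}\}}{N}.
$$
The radius $\eta=\sqrt{p/n_0}$ is allowed whenever $m\le c\log n_0$.

**Corollary 2.** Fix $\gamma>1$ and $\delta\in(0,1)$. Suppose that $K=2$, $n_1=n_2$, $N/n_0\to\infty$ and $N\le n_0^\gamma$. There are centers of the form (2) with $p\asymp\log^{r+2}(N/n_0)$ such that, for $\eta=\sqrt{p/n_0}$, eventually
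$$
\min_{j\in[p]}N_j^*\ge n_0\,(N/n_0)^{1-\delta}.
$$
The implied constants may also depend on $\gamma$ and $\delta$.

The count in Corollary 1 thus has the correct order for every $r$. For two sources with no common covariate, the largest possible number of improved coefficients is of order $\log^2(N/n_0)$. Each shared covariate adds one power of the logarithm.

**Remark 3.** Some smoothness is needed in Theorem 1. Take two sources as in Theorem 2, with $O=\{p\}$. Let $x_p$ be uniform on $(-\pi,\pi)$, and let $x_j=p^{-1/2}\sin(jx_p)+Z_j$ for $j<p$. The linear equations $\mathbb E[(y-x^\top\beta)\sin(lx_p)]=0$, $l\in[p]$, involve only source moments. At the center their matrix is triangular, and its inverse has norm $O(p^{3/2})$. For bounded $\|\beta^*\|$ and $\eta\le cp^{-2}$, least squares on these equations over the ball in (1) therefore has risk $O(p^5/N)$. Polynomially many coefficients can then improve.

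## 4 Discussion

For Gaussian-smoothed covariates and sources with bounded overlap, information beyond second moments can give nearly the source rate, but only for polylogarithmically many coefficients. Improving the global rate in dimension $p$ requires $\log(N/n_0)$ to be at least of order $p^{1/(r+2)}$.

Several questions remain open. We have not matched the constants in the two exponentials or allowed $r$ to grow. Sharpness is proved for a most favorable center, two sources and polynomial sample sizes; a particular center or a more fragmented pattern may allow fewer improvements. Finally, outside the cases in Remark 2, our neighborhood localizes the source distributions but not the full covariate distribution.

## Appendix A. Proofs

In Sections A.1–A.3 we write $\beta$ for $\beta^*$ and let $x=\xi+\sigma Z\sim P^*$. Constants in these sections depend only on $(L,r)$. We repeatedly use the Cauchy–Schwarz bound
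$$
\Big|\int\psi\,dF-\int\psi\,dF'\Big|\le H(F,F')\Big\{2\int|\psi|^2dF+2\int|\psi|^2dF'\Big\}^{1/2}.\tag{A.1}
$$

### A.1 The distribution of the shared vector

Call $b\in\mathbb R^p$ *admissible* if it is supported on $A$ and $\|b\|\le b_0$. The constant $b_0\le1/(2L)$ is fixed in Lemma A.3. Define a linear map $\Lambda_b:\mathbb R^p\to\mathbb R^q$ by
$$
T_b=\Lambda_bx=(x_O,\ \beta_A^\top x_A+b^\top x,\ \beta_B^\top x_B-b^\top x).
$$
The rows of $\Lambda_0$ are orthogonal with norms in $[1/L,L]$, and $\Lambda_b-\Lambda_0$ has operator norm $\sqrt2\|b\|$. Hence $V_b=\sigma^2\Lambda_b\Lambda_b^\top$ has eigenvalues in $[c,C]$.

Let $\varphi_b$ be the $\mathcal N(0,V_b)$ density, and let $\pi$ be the distribution of $\xi$. The density of $T_b$ and the conditional distribution of $\xi$ given $T_b=t$ are
$$
f_b(t)=\int\varphi_b(t-\Lambda_b\xi)\,\pi(d\xi),\qquad \Pi_{b,t}(d\xi)=\frac{\varphi_b(t-\Lambda_b\xi)}{f_b(t)}\,\pi(d\xi).
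$$
For $z\in\mathbb C^q$ we have $|\varphi_b(z-\Lambda_b\xi)|\le Ce^{C\|z\|^2}$ uniformly in $\xi$. Thus $f_b$ extends to an entire function.

**Lemma A.1.** Let $b$ be admissible and $v$ a unit vector. Let $\partial_u$ denote differentiation in $b$ along a unit vector $u$ supported on $A$. For $t\in\mathbb R^q$ and $z\in\mathbb C^q$:

(a) $\mathbb E\exp(c\|T_b\|^2)\le C$.

(b) $\int\exp\{(v^\top\xi)^2/L^2\}\,d\Pi_{b,t}\le Ce^{C\|t\|^2}$ and $\int(v^\top\xi)^2\,d\Pi_{b,t}\le C(1+\|t\|^2)$.

(c) $|\partial_uf_b(t)|\le C(1+\|t\|^2)f_b(t)$.

(d) $|\partial_uf_b(z)|\le Ce^{C\|z\|^2}$.

*Proof.* Each of the $q$ coordinates of $T_b$ is sub-Gaussian, so Hölder's inequality gives (a).

By Jensen's inequality,
$$
\log f_b(t)\ge\mathbb E\log\varphi_b(t-\Lambda_b\xi)\ge-C(1+\|t\|^2).
$$
Hence $d\Pi_{b,t}/d\pi\le Ce^{C\|t\|^2}$, which gives the first part of (b). The second part follows from the first by Jensen's inequality.

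The matrix $\partial_uV_b$ is bounded, and $\partial_u\Lambda_b\xi=(u^\top\xi)(e_{q-1}-e_q)$. Differentiating the Gaussian density gives
$$
|\partial_u\{\varphi_b(z-\Lambda_b\xi)\}|\le C\{1+\|z\|^2+\|\Lambda_b\xi\|^2+(u^\top\xi)^2\}\,|\varphi_b(z-\Lambda_b\xi)|.
$$
Integrate this bound against $\pi$. For real $z=t$, part (b) gives (c). For complex $z$, the uniform bound on $|\varphi_b|$ gives (d). ∎

Gaussian mixtures are known to have polylogarithmic complexity (Ghosal and van der Vaart, 2001). We need a local form of this fact that retains the factor $\|b-b'\|^2$. Let $\Phi_m(b)$ list the partial derivatives of $f_b$ at $t=0$ of total order less than $m$. There are at most $m^q$ of them. They are continuous in $b$ by Lemma A.1(d) and Cauchy's formula.

**Lemma A.2.** Let $m\ge0$. If $b,b'$ are admissible and $\Phi_m(b)=\Phi_m(b')$, then
$$
\mathrm{KL}(f_b\|f_{b'})\le Ce^{-cm}\|b-b'\|^2.
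$$
For $m=0$ the hypothesis on $\Phi_m$ is vacuous.

*Proof.* Put $\Delta=\|b-b'\|$. Lemma A.1(c) gives $|\log(f_b/f_{b'})(t)|\le C\Delta(1+\|t\|^2)$. Therefore
$$
\mathrm{KL}(f_b\|f_{b'})\le\int(f_b-f_{b'})\log\frac{f_b}{f_{b'}}\le C\Delta\int|f_b-f_{b'}|(t)\,(1+\|t\|^2)\,dt.\tag{A.2}
$$
Split the last integral at $\|t\|=R$.

For the outer part, integrate Lemma A.1(c) along the segment from $b'$ to $b$ and apply Lemma A.1(a). This part is at most $C\Delta e^{-cR^2}$.

For the inner part, fix $t$. The entire function $\zeta\mapsto(f_b-f_{b'})(\zeta t)$ vanishes to order at least $m$ at zero. By Lemma A.1(d), its modulus on $|\zeta|=e$ is at most $C\Delta e^{C\|t\|^2}$. Dividing by $\zeta^m$ and applying the maximum principle gives
$$
|f_b-f_{b'}|(t)\le C\Delta e^{C\|t\|^2-m}.
$$
The inner part is thus at most $C\Delta e^{C_1R^2-m}$ for some constant $C_1$. Taking $R^2=m/(2C_1)$ in (A.2) proves the lemma. ∎

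### A.2 Construction of the alternatives

We glue the two groups of covariates conditionally on $T_b$. Gluing by conditional independence is standard in statistical matching (see Ridder and Moffitt, 2007). Here the variable along which we glue moves with the coefficients.

**Lemma A.3.** If $b_0$ is small enough, there are distributions $P_b$, indexed by admissible $b$, for which $Q_{k,b}=Q_k(P_b,\beta+b)$ satisfy the following.

(a) For $k\in[K]$, $Q_{k,0}=Q_k(P^*,\beta)$ and $\mathrm{KL}(Q_{k,b}\|Q_{k,b'})\le C\,\mathrm{KL}(f_b\|f_{b'})$.

(b) $\mathrm{KL}(Q_{0,b}\|Q_{0,0})\le C\|b\|^2$.

(c) $P_b$ is $L_0$-regular for a constant $L_0$.

(d) If $x_A$ and $x_B$ are independent given $T_0$, then $P_0=P^*$.

*Proof.* Let $\mathsf P$ be the orthogonal projection of $\mathbb R^B$ onto $\beta_B^\perp$. Given $(\xi,Z)$, draw $\xi'\sim\Pi_{0,T_b}$. Thus we use the conditional distribution belonging to $b=0$, evaluated at the point $T_b$. Let $Z'$ be an independent copy of $Z$, and set
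$$
\mu_b=\mathbb E\,\mathsf P\xi_B',\qquad W=\sigma\mathsf PZ_B'-\mu_b,\qquad S=\beta_B^\top x_B-b^\top x.
$$
Define $P_b$ as the distribution of the vector $x^b$ given by
$$
x^b_{A\cup O}=x_{A\cup O},\qquad x_B^b=S\,\frac{\beta_B}{\|\beta_B\|^2}+\mathsf P\xi_B'+W.
$$
Then $(\beta+b)^\top x^b=\beta^\top x$, so we may take $y=\beta^\top x+\epsilon$ for every $b$.

*Step 1: tails and means.* For $0<\lambda\le1$ and a unit vector $v$, Jensen's inequality and Lemma A.1(b) give
$$
\mathbb E\big[\exp\{\lambda(v^\top\xi')^2/L^2\}\mid T_b\big]\le\big(Ce^{C\|T_b\|^2}\big)^\lambda.
$$
For a small constant $\lambda$, the right side has bounded expectation by Lemma A.1(a). Hence $\xi'$ and $x^b$ have bounded sub-Gaussian norms, $\mu_b$ is well defined, and $\mathbb Ex^b=0$.

The conditional distribution of $\xi'$ given $T_b=t$ does not depend on $b$. The divergence between the distributions of $(T_b,\xi')$ at $b$ and $b'$ therefore equals $\mathrm{KL}(f_b\|f_{b'})$. Applying (A.1) to linear functions of $\xi'$ yields
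$$
\|\mu_b-\mu_{b'}\|^2\le C\,\mathrm{KL}(f_b\|f_{b'}).\tag{A.3}
$$
At $b=0$ we have $\xi'\sim\pi$, so $\mu_0=0$. Lemma A.2 with $m=0$ now gives $\|\mu_b\|\le C\|b\|$.

*Step 2: the sources.* The distribution of $(x^b_{A\cup O},y)$ is that of the center for every $b$. This proves (a) when $\Theta_k\subseteq A\cup O$.

Next, $\beta^\top x=\beta_O^\top x_O+(T_b)_{q-1}+(T_b)_q$ and $S=(T_b)_q$. So $(x^b_{B\cup O},y)$ is a function of $(T_b,\xi',W,\epsilon)$, and the function does not depend on $b$. The divergence between the distributions of this tuple at $b$ and $b'$ is
$$
\mathrm{KL}(f_b\|f_{b'})+\|\mu_b-\mu_{b'}\|^2/(2\sigma^2).
$$
Data processing and (A.3) give the inequality in (a).

Finally, $\mathsf PZ_B$ is independent of $(\xi,T_0)$. It follows that $(x_B^0,T_0)$ and $(x_B,T_0)$ have the same distribution, which gives the equality in (a). By construction, $x_B^0$ is independent of $x_A$ given $T_0$. This proves (d).

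*Step 3: the target.* The record $(x^b,y)$ is a function, not depending on $b$, of
$$
(\xi,x_{A\cup O}),\quad S,\quad \xi',\quad W,\quad y.
$$
Put $w=b^\top x$, which depends only on $x_A$, and $t=(x_O,\beta_A^\top x_A,S)$. We compare the models at $b$ and at $0$ by the chain rule, in the displayed order.

- The first component has the same distribution in both models.
- The variable $S$ is conditionally $\mathcal N(\beta_B^\top\xi_B-w,\sigma^2\|\beta_B\|^2)$. It contributes at most $Cw^2$.
- The vector $\xi'$ has conditional distribution $\Pi_{0,t+we_{q-1}}$ in place of $\Pi_{0,t}$. These belong to an exponential family with natural parameter $t$ and statistic $V_0^{-1}\Lambda_0\xi'$. Their divergence is at most $w^2/2$ times the largest variance of coordinate $q-1$ of this statistic along the segment. By Lemma A.1(b), this is at most $Cw^2(1+\|t\|^2+w^2)$.
- The vector $W$ contributes $\|\mu_b\|^2/(2\sigma^2)$.
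- The response is conditionally $\mathcal N(\beta_{A\cup O}^\top x_{A\cup O}+S+w,1)$. It contributes $w^2/2$.

Since $\mathbb Ew^4\le C\|b\|^4$ and $\mathbb E\|t\|^4\le C$, the expected sum is at most $C\|b\|^2$. This proves (b).

*Step 4: the smallest eigenvalue.* Write a unit vector as $v=v_1+v_2$, with $v_1$ in the row space of $\Lambda_0$ and $v_2$ orthogonal to it. Since $\Lambda_0x^0=\Lambda_0x$, we have $v_1^\top x^0=v_1^\top x$. Hence
$$
\{\mathbb E(v^\top x^0)^2\}^{1/2}\ge\sigma\|v_1\|-C\|v_2\|.
$$
The part of $Z_A$ orthogonal to $\beta_A$, together with $\mathsf PZ_B'$, is independent of all other ingredients of $x^0$. This gives $\mathbb E(v^\top x^0)^2\ge\sigma^2\|v_2\|^2$. The two bounds imply $\mathbb E(v^\top x^0)^2\ge c$.

By (b), Step 1 and (A.1), replacing $x^0$ by $x^b$ changes this second moment by at most $C\|b\|$. A small enough $b_0$ therefore gives (c). ∎

### A.3 Proof of Theorem 1

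Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$, and $\mathbb B_d(R)$ the closed ball of radius $R$ about the origin. We use the following published result.

**Gaussian waist inequality** (Gromov, 2003; see also Klartag, 2017). *Let $1\le M\le d$ and let $\Phi:\mathbb R^d\to\mathbb R^M$ be continuous. There is a fiber $F=\Phi^{-1}(\{a\})$ such that $\gamma_d(F+\mathbb B_d(R))\ge\gamma_M(\mathbb B_M(R))$ for all $R>0$.*

**Lemma A.4.** Let $M\ge1$ and $d\ge200M$, and let $\Phi:\mathbb B_d(3\sqrt d)\to\mathbb R^M$ be continuous. Some fiber of $\Phi$ contains at least $e^d$ points with pairwise distances at least $\sqrt d/10$.

*Proof.* Extend $\Phi$ to $\mathbb R^d$ by composing it with the projection onto the ball, and take the fiber $F$ from the waist inequality. By Markov's inequality, $\gamma_M(\mathbb B_M(\sqrt{2M}))\ge1/2$ and $\gamma_d(\mathbb B_d(2\sqrt d))\ge3/4$. Since $\sqrt{2M}\le\sqrt d/10$, the set
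$$
E=\{F+\mathbb B_d(\sqrt d/10)\}\cap\mathbb B_d(2\sqrt d)
$$
has Gaussian measure at least $1/4$.

Choose a maximal $\sqrt d/10$-separated subset of $F\cap\mathbb B_d(3\sqrt d)$. The balls of radius $\sqrt d/5$ around its points cover $E$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so each of these balls has Gaussian measure at most $(e/25)^{d/2}\le3^{-d}$. There are therefore at least $3^d/4\ge e^d$ points. ∎

*Proof of Theorem 1.* Enlarge $L_0$, if necessary, so that $P^*$ is also $L_0$-regular.

Suppose first that $|J|<2r+800$. Pick $j\in J$, and compare $(P^*,\beta)$ with $(P^*,\beta+\tau e_j)$, where $\tau=c/\sqrt N$. Each observation contributes divergence at most $C\tau^2$. Both models lie in $\mathcal M_\eta$ for small $c$, because $\eta^2\ge1/n_0\ge1/N$. Le Cam's two-point bound gives $\mathcal R(J)\ge c/N$. This implies the claim, since $|J|$ is bounded.

Otherwise, one of $J\cap A$ and $J\cap B$ has size $d\ge|J|/4\ge200$. By symmetry, assume that it is $J\cap A$, and identify $\mathbb R^d$ with the vectors supported on this set. Let $c_1$ be the constant in the exponent of Lemma A.2, and put
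$$
m=\lfloor(d/200)^{1/q}\rfloor,\qquad \tau^2=\frac{c_0}{n_0+Ne^{-c_1m}},
$$
where $c_0$ is a small constant.

Every $b\in\mathbb B_d(3\tau\sqrt d)$ satisfies $\|b\|\le3\sqrt{c_0}\,\eta$. For small $c_0$, such $b$ is admissible. Moreover, $(P_b,\beta+b)\in\mathcal M_\eta$ by Lemma A.3(a), Lemma A.3(c) and Lemma A.2 with $m=0$.

Apply Lemma A.4 to $u\mapsto\Phi_m(\tau u)$, which has at most $m^q\le d/200$ components. We obtain $D\ge e^d$ vectors $b_1,\ldots,b_D$ such that
$$
\|b_l\|\le3\tau\sqrt d,\qquad \|b_l-b_{l'}\|\ge\tau\sqrt d/10\quad(l\ne l'),\qquad \Phi_m(b_l)=\Phi_m(b_1).
$$
Let $\mathbb P_l$ be the distribution of all the data under $(P_{b_l},\beta+b_l)$. As a reference measure, take
$$
\mathbb Q=Q_{0,0}^{\otimes n_0}\otimes\bigotimes_{k=1}^KQ_{k,b_1}^{\otimes n_k}.
$$
Lemmas A.2 and A.3 give, for small $c_0$,
$$
\mathrm{KL}(\mathbb P_l\|\mathbb Q)\le Cn_0\|b_l\|^2+CNe^{-c_1m}\|b_l-b_1\|^2\le Cc_0d\le d/4.
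$$
The mutual information between a uniform index $l$ and the data is thus at most $d/4$. By Fano's inequality, any test of $l$ errs with average probability at least $1-(d/4+\log2)/d\ge1/2$. Applying this to the test that selects the hypothesis nearest to $\hat\beta_J$ gives
$$
\mathcal R(J)\ge\tfrac12(\tau\sqrt d/20)^2.
$$
Since $d\ge|J|/4$ and $m\ge c|J|^{1/q}$, the theorem follows. ∎

### A.4 Proof of Corollary 1

Estimating the coordinates separately shows that $\mathcal R(J)\le\sum_{j\in J}1/N_j^*$. Let $J$ index the $k$ largest effective sample sizes. Then $\mathcal R(J)\le k/N_{(k)}^*$, and Theorem 1 gives the displayed bound. Its second term is at most its first once $k\ge\{c^{-1}\log(N/n_0)\}^q$, which gives the count.

Now let $p/n_0$ be below a small constant. The target sample covariance has smallest eigenvalue at least $c$ with probability at least $1-2e^{-cn_0}$ (Vershynin, 2018, Theorem 4.6.1). Use least squares on this event and $\beta^*$ otherwise. Each coordinate has risk at most $C/n_0+2e^{-cn_0}\le C/n_0$. Together with Theorem 1, this proves the remaining claims. ∎

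### A.5 Proofs of Proposition 1, Theorem 2 and Corollary 2

*Proof of Proposition 1.* At $a=\beta$, the two exponents in $G$ are $\mathrm i(\theta^\top T+t\epsilon)$ and $\mathrm i(\theta^\top T+s\epsilon)$. Both terms therefore equal $e^{-(s^2+t^2)/2}\mathbb Ee^{\mathrm i\theta^\top T}$. Differentiation in direction $b$ inserts the factors
$$
\mathrm i\{(s-t)b_A^\top x_A-t\,b_O^\top x_O\}\quad\text{and}\quad\mathrm i\{(t-s)b_B^\top x_B-s\,b_O^\top x_O\}.
$$
Their difference is $\mathrm i(s-t)b^\top x$. ∎

*Proof of Theorem 2.* Let $\mathcal C=[0,2\pi\sqrt m]^q$, and let $G^*$ denote $G$ at the center.

*Step 1: the derivative at the center.* At the center, $T=U+Z_{[q]}$. For a unit vector $b$,
$$
\mathbb E[b^\top x\,e^{\mathrm i\theta^\top T}]=e^{-\|\theta\|^2/2}\Psi(\theta),\qquad \Psi(\theta)=\mathbb E\big[(b^\top\xi+\mathrm i\,b_{[q]}^\top\theta)e^{\mathrm i\theta^\top U}\big].
$$
Let $\bar\Psi=\sup_{\mathcal C}|\Psi|$. Since $\sqrt mU$ is integer valued and $\mathbb E\xi=0$, we have $\Psi(2\pi\sqrt m\,e_l)=2\pi\mathrm i\sqrt m\,b_l$ for $l\in[q]$. Hence $|b_l|\le\bar\Psi/(2\pi\sqrt m)$ for $l\in[q]$, and
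$$
\sup_{\mathcal C}\big|\mathbb E[b^\top\xi\,e^{\mathrm i\theta^\top U}]\big|\le(q+1)\bar\Psi.
$$
This expectation is a trigonometric polynomial with period cube $\mathcal C$. Its Fourier coefficient at $\alpha\in[m]^q$ therefore satisfies
$$
\mathbb P(\sqrt mU=\alpha)\,\big|b_\alpha+b_{[q]}^\top\alpha/\sqrt m\big|\le(q+1)\bar\Psi.
$$
The probability is at least $4^{-mq}$, and $|b_{[q]}^\top\alpha|/\sqrt m\le q\bar\Psi$. Every coordinate of $b$ is thus at most $e^{Cm}\bar\Psi$ in absolute value. Since $\|b\|=1$ and $p\le e^{Cm}$, we get $\bar\Psi\ge e^{-Cm}$.

It remains to handle the factor $s-t$ in Proposition 1. On $\mathcal C$ we have $|\partial\Psi/\partial s|\le C\sqrt m$. Starting at a maximizer of $|\Psi|$, move $s$ within $\mathcal C$ by $e^{-C'm}$, with $C'$ so large that $|\Psi|$ stays above $\bar\Psi/2$. At one of the two endpoints, $|s-t|\ge e^{-C'm}/2$. The Gaussian factors are at least $e^{-Cm}$ on $\mathcal C$. Proposition 1 now gives a constant $C_2$ such that
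$$
\sup_{\theta\in\mathcal C}|b^\top\nabla_aG^*(\beta^*,\theta)|\ge\kappa:=e^{-C_2m}\quad\text{for every unit vector }b.\tag{A.4}
$$

*Step 2: stability.* Fix $(P,\beta)\in\mathcal M_\eta$, a point $a$ with $\|a-\beta^*\|\le\eta$, a unit vector $b$, and $\theta\in\mathcal C$. Each term of $b^\top\nabla_aG(a,\theta)$ is a source expectation whose integrand has $L^2$ norm at most $C\sqrt m$. By (A.1), replacing the source distributions by those of the center changes it by at most $C\sqrt m\,\eta$. Second derivatives of $G^*$ in unit directions of $a$ are at most $Cm$. Hence
$$
|b^\top\nabla_aG(a,\theta)-b^\top\nabla_aG^*(\beta^*,\theta)|\le Cm\eta\le\kappa/2,
$$
provided that $\eta\le e^{-Cm}$ with $C$ large enough.

For $a\ne\beta$, choose $\theta$ from (A.4) for the direction $a-\beta$, and integrate along the segment from $\beta$ to $a$. Since $G(\beta,\theta)=0$,
$$
\sup_{\mathcal C}|G(a,\cdot)|\ge\kappa\|a-\beta\|/2.\tag{A.5}
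$$

*Step 3: sampling error.* Let $\mathcal E$ be the supremum of $|\hat G-G|$ over $\|a-\beta^*\|\le\eta$ and $\theta\in\mathcal C$. Each term of $\hat G$ is a bounded multiple of an empirical characteristic function, evaluated at a frequency of norm at most $C\sqrt m$. A source record has expected squared norm at most $Cp$. Apply symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) to the contractions $\sin$ and $\cos-1$. This gives $\mathbb E\mathcal E^2\le Cmp/n_1$.

Since $\beta$ is feasible in (1), we have $\sup_{\mathcal C}|G(\hat\beta,\cdot)|\le2\mathcal E$. By (A.5) and $N\le3n_1$,
$$
\mathbb E\|\hat\beta-\beta\|^2\le16\kappa^{-2}\,\mathbb E\mathcal E^2\le e^{Cm}/N.
$$
Finally, $m\le p^{1/q}$. The last sentence of the theorem follows from $p\le e^{Cm}$. ∎

*Proof of Corollary 2.* Let $C$ be the constant in Theorem 2, and take $m=\lfloor c'\log(N/n_0)\rfloor$. Because $N\le n_0^\gamma$, a small enough $c'$ ensures
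$$
e^{Cm}\le\min\{(N/n_0)^\delta,\ n_0^{1/4}\}.
$$
The assumptions force $n_0\to\infty$. Eventually $m\ge1$, $n_1\ge n_0$ and $\eta=\sqrt{p/n_0}\le n_0^{-1/4}\le e^{-Cm}$. Theorem 2 then gives $N_j^*\ge Ne^{-Cm}\ge n_0(N/n_0)^{1-\delta}$ for every $j$. ∎
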